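# Trading Steps for Samples: The Exchange Rate Between Sequential and Parallel Scaling of Flow Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A flow policy can spend compute on more Euler steps or on more candidate actions for a $Q$-function to rank. We determine the worst-case rate of exchange between the two, up to logarithmic factors, for the true drift on a geometric time grid. For every sub-Gaussian behavior policy on $\mathbb R^d$, an $m$-step sampler with $\exp(\tilde O(d/m))$ candidates matches the exact flow under every verifier, to any fixed accuracy. For some behavior policies, $\exp(\tilde\Omega(d/m))$ candidates are necessary.

The upper bound follows from a pointwise inequality that needs no smoothness and holds for every number of steps. The sampler's normalized density is at least that of the target raised to an explicit, nearly optimal power $1+\tilde O(1/m)$. As a consequence, the worst-case KL error of the deterministic Euler (DDIM) sampler is $\tilde\Theta(d/m)$ when $d\gg m$. We extend the upper bound to uniform grids and to learned drifts.

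## 1 Introduction

Flow policies are used in offline reinforcement learning (RL) because they can represent multimodal behavior. In practice they are discretized coarsely, and a critic chooses among several of their samples. The SORL algorithm of Espinosa-Dice et al. (2025) is an example. It uses eight discretization steps and offers both *sequential scaling* (more steps) and *parallel scaling* (best-of-$N$ sampling). Its experiments suggest that one kind of compute can stand in for another. We ask how many samples it takes to make up for having few steps.

The answer depends on *coverage*. A verifier can only select an action that the sampler proposes, so we need a lower bound on the probability of every set of good actions.

Existing guarantees do not give such a bound in the few-step regime. The Wasserstein bound for SORL is exponential in a Lipschitz constant, and Wasserstein closeness allows a rare mode to vanish. Total variation bounds for deterministic samplers have order $d/m$ (Li et al., 2024), so they say nothing when $m\le d$. The difficulty is that a coarse deterministic sampler leaves the region where the training distribution lives. Estimates that hold on average over that distribution then stop applying.

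Our key observation is that a modified free energy increases along *every* Euler trajectory, and that its increase pays for the sampler's expansion of volume. We make the following contributions:

1. **We prove that few-step samplers cover the behavior policy pointwise.** After normalization, the sampler's density $\bar q$ and the target density $\bar p$ satisfy $\bar q\ge\bar p^{\,\kappa}$ everywhere. The exponent is explicit and nearly optimal.
2. **We show that $\log N=\tilde O(d/m)$ suffices** for best-of-$N$ sampling to match the exact flow under any verifier.
3. **We prove a matching lower bound.** It also shows that the Euler sampler can need nearly $d$ steps to be accurate in total variation, even with the exact drift.
4. **We extend the upper bound** to the uniform grid used by SORL and to learned drifts.

## 2 Background

**Markov Decision Process.** We consider a discounted MDP with states $x$, actions $a\in\mathbb R^d$, rewards in $[0,1]$ and discount factor $\gamma$. A policy $\pi$ has action-value function $Q^\pi$ and expected return $J(\pi)$. The data come from a behavior policy $\pi_B$. We work at one state and omit it from the notation, except when discussing returns.

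**Flow Matching.** Let $a\sim\pi_B$ and $\xi\sim\mathcal N(0,I)$ be independent. Flow matching (Lipman et al., 2023; Liu et al., 2023) estimates the drift

$$v_t(z)=\mathbb E[a-\xi\mid ta+(1-t)\xi=z].$$

Started from $\mathcal N(0,I)$, the ODE $\dot z=v_t(z)$ has the law of $ta+(1-t)\xi$ at time $t$. Given times $0=t_0<\dots<t_m$, the *Euler sampler* is

$$z_0\sim\mathcal N(0,I),\qquad z_{k+1}=z_k+(t_{k+1}-t_k)\,v_{t_k}(z_k).\tag{1}$$

After a change of variables, this is the DDIM sampler of Song et al. (2021).

**Shortcut Models.** A shortcut model (Frans et al., 2025) fits its smallest step to the drift, and each longer step to two steps of half the length. If a continuous model makes all these fits exactly, then every inference budget reproduces (1) on the finest grid. Thus $m$ can be read as the number of inference steps of a flow policy, or as the number of discretization steps of an exactly trained shortcut policy.

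## 3 Sequential and Parallel Scaling

We make one assumption on the data.

**Assumption 1 (Sub-Gaussian Behavior).** The policy $\pi_B$ has mean $\bar a$, and $\mathbb E\,e^{\langle u,a-\bar a\rangle}\le e^{R^2|u|^2/2}$ for all $u\in\mathbb R^d$.

Every distribution on a ball of radius $R$ qualifies, including the empirical distribution of a dataset.

**Target.** Fix a resolution $0<\sigma\le R$. We stop at the time $t$ with $(1-t)/t=\sigma$ and output $z/t$. The exact flow then outputs

$$p:=\pi_B*\mathcal N(0,\sigma^2I).$$

**Sequential Scaling.** Given $m\ge1$ steps, we use a grid that is geometric in the signal-to-noise ratio. Let $\eta>0$ be the solution of $\eta(1+\eta)^{2m-2}=2R^2/\sigma^2$, and set

$$\rho_0=0,\qquad \rho_k=\frac{(1+\eta)^{k-m}}{\sigma}\quad(1\le k\le m),\qquad t_k=\frac{\rho_k}{1+\rho_k}.\tag{2}$$

Let $q$ be the law of $z_m/t_m$ under (1). We use the same letter for a law and its density. With $\Lambda:=\log(2mR^2/\sigma^2)$, we have

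$$\frac{\Lambda}{3m}\le\eta\le\frac{2\Lambda}{m}\qquad\text{whenever } m\ge\max(2,\Lambda).\tag{3}$$

**Parallel Scaling.** Given a verifier $Q$, the best-of-$N$ policy draws $a_1,\dots,a_N$ independently from $q$ and plays a candidate with the largest $Q$ value.

## 4 Theoretical Analysis: Coverage of the Behavior Policy

The usefulness of parallel scaling rests on the following question:

> *How much probability can a few-step sampler take away from an action?*

Write $\bar p=(2\pi\sigma^2)^{d/2}p$ and $\bar q=(2\pi\sigma^2)^{d/2}q$. Note that $0<\bar p\le1$.

**Theorem 1 (Pointwise Coverage).** *Under Assumption 1, for every $m\ge1$ and every $a\in\mathbb R^d$,*

$$\boxed{\ \bar q(a)\ \ge\ \bar p(a)^{\kappa},\qquad \kappa:=\frac{2(1+\eta)^2}{2+\eta}\le1+2\eta.\ }$$

*For $m\ge2$, no exponent below $\kappa\,\big(1-\eta\sigma^2/(2R^2)\big)$ is valid for all dimensions and all behavior policies satisfying Assumption 1.*

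**The Exponent.** Discretization multiplies the surprisal $-\log\bar p(a)$ of an action by at most $\kappa$. This factor depends only on $m$ and $R/\sigma$, and it is moderate at practical budgets. For $m=8$ and $R/\sigma=5$, the theorem places the best possible exponent between $1.63$ and $1.65$.

**Corollary 2 (Sets and Divergences).** *Let $H:=d\log(3R/\sigma)$. For every measurable set $A$,*

$$q(A)\ \ge\ e^{-(\kappa-1)H}\,p(A)^{3\kappa-2}.$$

*Moreover, $\mathrm{KL}(p\|q)\le(\kappa-1)H$ and $\mathrm{TV}(p,q)\le1-e^{-(\kappa-1)H}$.*

**Coverage Versus Closeness.** In the range of (3), $(\kappa-1)H\le4\Lambda H/m=\tilde O(d/m)$. With many steps, the sampler is therefore close to the target. With few steps, the two laws can be almost singular, but the set inequality still limits the loss of coverage.

## 5 The Exchange Rate

**Q: How many samples make up for having few steps?**

*A number exponential in $d/m$, up to logarithmic factors in the exponent, always suffices.*

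**Theorem 3 (Samples Replace Steps).** *Suppose Assumption 1 holds. Let $\pi^\star$ be any policy with $\pi^\star\le C^\star p$ as measures, let $0<\delta<1$, and suppose*

$$N\ \ge\ \underbrace{e^{(\kappa-1)H}}_{\text{cost of few steps}}\ \cdot\ \underbrace{(C^\star/\delta)^{3\kappa-2}\log(1/\delta)}_{\text{cost of search}}.$$

*Then for every verifier $Q:\mathbb R^d\to[0,1]$,*

$$\mathbb E\max_{i\le N}Q(a_i)\ \ge\ \mathbb E_{\pi^\star}Q-\delta.$$

*If the hypotheses hold at every state and $|\hat Q-Q^{\pi^\star}|\le\epsilon_Q$ everywhere, then the best-of-$N$ policy $\hat\pi$ with verifier $\hat Q$ satisfies*

$$J(\pi^\star)-J(\hat\pi)\le\frac{\delta}{(1-\gamma)^2}+\frac{2\epsilon_Q}{1-\gamma}.$$

The exact flow is a comparator with $C^\star=1$. Best-of-$N_0$ sampling from the exact flow is a comparator with $C^\star=N_0$.

**Q: Are that many samples necessary?**

*Yes, in the worst case.*

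**Theorem 4 (Matching Lower Bound).** *There are absolute constants $c_0,C_0>0$ with the following property. Suppose $R\ge C_0\sigma$, $m\ge C_0\Lambda^2$ and $d\ge C_0m$, and put*

$$\Gamma:=\frac{c_0\,d\,\Lambda}{m\log^3m}.$$

*There are a behavior policy satisfying Assumption 1 and a verifier $Q:\mathbb R^d\to\{0,1\}$ such that, for every $N$,*

$$\mathbb E_pQ\ge1-e^{-\Gamma},\qquad \mathbb E\max_{i\le N}Q(a_i)\le Ne^{-\Gamma}.$$

*For this behavior policy, $\mathrm{KL}(p\|q)\ge2\Gamma$ and $\mathrm{TV}(p,q)\ge1-e^{-\Gamma}$.*

When $d/m$ is large, Theorems 3 and 4 identify the worst-case budget for matching the exact flow:

$$m\log N=\tilde\Theta(d).$$

Gaussian data would suggest a better rate, since their KL error is $\tilde O(d/m^2)$. The hard instance instead has many modes, and a trajectory commits to one of them within a few steps.

**Q: Does the upper bound hold for the sampler used in SORL?**

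*Yes, when the behavior policy includes Gaussian action noise.*

**Theorem 5 (Uniform Grid).** *Suppose Assumption 1 holds and the logged actions have law $p=\pi_B*\mathcal N(0,\sigma^2I)$. Run (1) with the drift of $p$ and the times $t_k=k/m$, and let $q_{\rm unif}$ be the law of $z_m$. There is a constant $C=C(R,\sigma)$ such that, for $m\ge C$ and all $a$ and $A$,*

$$q_{\rm unif}(a)\ge p(a)\,e^{-\frac Cm(d+|a-\bar a|^2)},\qquad q_{\rm unif}(A)\ge e^{-Cd/m}\,p(A)^{1+C/m}.$$

*Consequently, the conclusions of Theorem 3 hold for this sampler when $N\ge e^{Cd/m}(C^\star/\delta)^{1+C/m}\log(1/\delta)$.*

**Q: Does coverage survive errors in the drift?**

*Yes, if the error and its derivative are uniformly small.*

**Theorem 6 (Learned Drift).** *Suppose Assumption 1 holds and the grid (2) has $t_1\le1/2$. Let $\hat v_t$ be continuously differentiable, with*

$$|\hat v_t(z)-v_t(z)|\le\epsilon\sqrt d,\qquad\|\nabla\hat v_t(z)-\nabla v_t(z)\|_{\rm op}\le\epsilon$$

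*for all $z$ and all grid times. If $\epsilon':=\epsilon(1+m\eta)\le1/2$, the sampler that uses $\hat v$ satisfies*

$$\bar q(a)\ge e^{-4\kappa\epsilon'd}\,\bar p(a)^{\kappa(1+2\epsilon')}\qquad\text{for all }a.$$

In the range of (3), $\epsilon'=O(\epsilon\Lambda)$. A per-coordinate error $\epsilon$ therefore enters at the same order as $1/m$. The Lipschitz constants of $v$ and $\hat v$ do not appear.

## 6 Related Work

**Flow Policies and Inference-Time Scaling.** Ranking behavior samples by a critic is an established approach to offline RL (Ghasemipour et al., 2021; Hansen-Estruch et al., 2023). Huang et al. (2025) analyze best-of-$N$ sampling through coverage, and our step from Corollary 2 to Theorem 3 is a standard argument of that kind. Espinosa-Dice et al. (2025) combine sequential and parallel scaling, and Li et al. (2026) learn to allocate compute between them. Sujit et al. (2026) observe that one-step inference narrows the behaviors of a flow policy.

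**Deterministic Samplers.** The closest results are the $\tilde O(d/m)$ total variation bound of Li et al. (2024) and the intrinsic-dimension bound of Liang et al. (2025). We follow them in tracking a density ratio along trajectories by change of variables. They expand this ratio on typical sets, which requires small steps. They also allow mean-square errors in the score and its derivatives, which Theorem 6 does not.

Chen et al. (2023) obtain KL bounds for DDIM-type samplers under smoothness assumptions. We are not aware of an earlier global pointwise bound for this sampler on general data, or of a lower bound of order $d/m$ in the range of Theorem 4.

**Stochastic and Distilled Samplers.** Benton et al. (2024) prove a $\tilde O(d/m)$ KL bound for stochastic diffusion samplers, which implies a weaker form of coverage. Their comparison of path measures relies on the injected noise. Espinosa-Dice et al. (2025), Boffi et al. (2025) and Chen et al. (2025) bound the Wasserstein error of few-step models in terms of training losses.

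**Random Codes.** Our lower bound uses the transition at which a diffusion collapses onto one of exponentially many random points (Biroli et al., 2024). Its first step is the soft-covering argument from information theory (Wyner, 1975; Han and Verdú, 1993).

## 7 Discussion

A flow policy with few steps need not be close to the behavior policy, but it covers that policy at an explicit price. Parallel scaling can pay this price, and the worst-case trade-off is $m\log N=\tilde\Theta(d)$. It remains open whether higher-order solvers, or verifiers with small Lipschitz constants, admit a better rate.

## References

- Benton, De Bortoli, Doucet, Deligiannidis (2024). Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR.
- Biroli, Bonnaire, De Bortoli, Mézard (2024). Dynamical regimes of diffusion models. *Nature Communications*.
- Boffi, Albergo, Vanden-Eijnden (2025). How to build a consistency model: Learning flow maps via self-distillation. arXiv:2505.18825.
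- Chen, Daras, Dimakis (2023). Restoration-degradation beyond linear diffusions: A non-asymptotic analysis for DDIM-type samplers. ICML.
- Chen, Zhang, Oertell, Sun (2025). Convergence of consistency model with multistep sampling under general data assumptions. arXiv:2505.03194.
- Espinosa-Dice, Zhang, Chen, Guo, Oertell, Swamy, Brantley, Sun (2025). Scaling offline RL via efficient and expressive shortcut models. arXiv:2505.22866.
- Frans, Hafner, Levine, Abbeel (2025). One step diffusion via shortcut models. ICLR.
- Ghasemipour, Schuurmans, Gu (2021). EMaQ: Expected-max Q-learning operator for simple yet effective offline and online RL. ICML.
- Han, Verdú (1993). Approximation theory of output statistics. *IEEE Trans. Inf. Theory*.
- Hansen-Estruch, Kostrikov, Janner, Kuba, Levine (2023). IDQL: Implicit Q-learning as an actor-critic method with diffusion policies. arXiv:2304.10573.
- Huang, Block, Liu, Jiang, Krishnamurthy, Foster (2025). Is best-of-N the best of them? Coverage, scaling, and optimality in inference-time alignment. ICML.
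- Kakade, Langford (2002). Approximately optimal approximate reinforcement learning. ICML.
- Li, Swamy, Bisk, Bajcsy (2026). ELASTIC: Efficiently learning to adaptively scale test-time compute for generative control policies. arXiv:2606.31132.
- Li, Wei, Chi, Chen (2024). A sharp convergence theory for the probability flow ODEs of diffusion models. arXiv:2408.02320.
- Liang, Huang, Chen (2025). Low-dimensional adaptation of diffusion models: Convergence in total variation. arXiv:2501.12982.
- Lipman, Chen, Ben-Hamu, Nickel, Le (2023). Flow matching for generative modeling. ICLR.
- Liu, Gong, Liu (2023). Flow straight and fast: Learning to generate and transfer data with rectified flow. ICLR.
- Song, Meng, Ermon (2021). Denoising diffusion implicit models. ICLR.
- Sujit, Nunziante, Dossa, Arulkumaran (2026). When one step is enough: An empirical study of Euler integration in flow-matching policies. arXiv:2610.30735.
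- Wyner (1975). The common information of two dependent random variables. *IEEE Trans. Inf. Theory*.

## A Limitations

We analyze a flow fitted to the behavior policy and then filtered by a verifier. We do not analyze the $Q$ term in SORL's actor loss or nonzero self-consistency error. The drift errors in Theorem 6 and the critic error in Theorem 3 are uniform bounds, which are stronger than small training loss.

Theorem 4 is proved for the grid (2) only. Its constants are very large, and its verifier depends on fine features of the action. It establishes a worst-case rate and does not predict performance on a benchmark.

## B Proofs

### B.1 Preliminaries

**The Grid.** Since $e^\Lambda=m\eta(1+\eta)^{2m-2}\le e^{3m\eta}$, the lower bound in (3) holds. For the upper bound, $\eta':=e^{\Lambda/m}-1$ satisfies $m\eta'\ge1$ and $(1+\eta')^{2m-2}\ge e^\Lambda$. Hence $\eta\le\eta'\le2\Lambda/m$.

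With $\theta:=1/(1+\eta)$, direct calculation gives

$$R^2\rho_1^2=\eta/2,\qquad \tfrac12\kappa(1-\theta^2)=\eta,\qquad \kappa\ge1+\tfrac32\eta.\tag{4}$$

**Sub-Gaussian Estimates.** Translating $\pi_B$ translates both $p$ and $q$, so we assume $\bar a=0$, except in B.5. Averaging Assumption 1 over $u\sim\mathcal N(0,I/(2R^2))$ gives $\mathbb E\,e^{|a|^2/(4R^2)}\le2^{d/2}$. The entropy inequality $\mathbb E_\nu f\le\mathrm{KL}(\nu\|\pi_B)+\log\mathbb E_{\pi_B}e^f$ then gives, for every law $\nu$,

$$|\mathbb E_\nu a|^2\le2R^2\,\mathrm{KL}(\nu\|\pi_B),\qquad \mathbb E_\nu|a|^2\le4R^2\Big(\mathrm{KL}(\nu\|\pi_B)+\frac d2\log2\Big).\tag{5}$$

**Free Energy.** The density of $\rho a+\xi$ is $(2\pi)^{-d/2}e^{-U_\rho}$, where

$$U_\rho(w):=-\log\int e^{-|w-\rho a|^2/2}\,\pi_B(da).$$

By the Gibbs variational principle,

$$U_\rho(w)=\min_\nu\Big\{\tfrac12|w-\rho\,\mathbb E_\nu a|^2+\tfrac12\rho^2\operatorname{tr}\operatorname{Cov}_\nu(a)+\mathrm{KL}(\nu\|\pi_B)\Big\}.\tag{6}$$

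The minimizer is the posterior law of $a$ given $\rho a+\xi=w$. Denote its mean by $\mu_\rho(w)$.

For points $w_k$ at levels $\rho_k$, let $\nu_k$ be the posterior and $\mu_k$ its mean. Define

$$e_k=w_k-\rho_k\mu_k,\quad E_k=\tfrac12|e_k|^2,\quad C_k=\rho_k^2\operatorname{Cov}_{\nu_k}(a),\quad c_k=\operatorname{tr}C_k,\quad D_k=\mathrm{KL}(\nu_k\|\pi_B).$$

Then $U_k:=U_{\rho_k}(w_k)=E_k+c_k/2+D_k$.

**Euler Steps.** We have $v_t(z)=(\mathbb E[a\mid z]-z)/(1-t)$. In the coordinates $w_k=z_k/(1-t_k)$, the sampler (1) becomes

$$w_{k+1}=T_k(w_k),\qquad T_k(w):=w+(\rho_{k+1}-\rho_k)\,\mu_{\rho_k}(w).$$

Its output is $\sigma w_m$, and $\bar p(\sigma w_m)=e^{-U_m}$.

The map $T_0$ is translation by $\rho_1\bar a$. For $k\ge1$, we have $\nabla T_k(w_k)=I+\eta C_k\succeq I$. Thus each $T_k$ is the gradient of a smooth, 1-strongly convex function. It is therefore a diffeomorphism with a 1-Lipschitz inverse. In particular, every endpoint has a unique trajectory.

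**Lemma 7 (Comparison of Levels).** *Let $w_k,w_{k+1}$ be arbitrary points, and put $\theta_k=\rho_k/\rho_{k+1}$. Then*

$$U_k\le U_{k+1}-E_{k+1}-\tfrac12(1-\theta_k^2)\,c_{k+1}+\tfrac12\big|w_k-\theta_kw_{k+1}+\theta_ke_{k+1}\big|^2.$$

*Proof.* Use $\nu_{k+1}$ as a trial law in (6) at $(\rho_k,w_k)$. The three terms are $\frac12|w_k-\rho_k\mu_{k+1}|^2$, $\frac12\theta_k^2c_{k+1}$ and $D_{k+1}$. Now substitute $\rho_k\mu_{k+1}=\theta_k(w_{k+1}-e_{k+1})$ and $D_{k+1}=U_{k+1}-E_{k+1}-c_{k+1}/2$. ∎

### B.2 Proof of Theorem 1

**Proof Sketch.** The proof has three steps:

1. Find a potential that increases by a multiple of $c_{k+1}$ at each step.
2. Show that its initial value controls the starting noise.
3. Bound each log-Jacobian by $\eta c_k$ and sum.

**(1) Monotonicity.** Define

$$\Phi_k:=U_k-(1-\theta)E_k=\theta E_k+\tfrac12c_k+D_k.$$

For $k\ge1$, the Euler step gives $w_k-\theta w_{k+1}=(1-\theta)e_k$. By convexity, the last term in Lemma 7 is at most $(1-\theta)E_k+\theta E_{k+1}$. Rearranging and using (4),

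$$\kappa\Phi_{k+1}\ge\kappa\Phi_k+\eta c_{k+1}.\tag{7}$$

**(2) Initial Value.** Since $w_1=e_1+\rho_1\mu_1$, Cauchy–Schwarz, (4) and (5) give

$$|w_1|^2\le\big(1+\eta+R^2\rho_1^2\big)\Big(\theta|e_1|^2+\frac{|\mu_1|^2}{R^2}\Big)\le2\kappa(\theta E_1+D_1).$$

Also $\kappa/2\ge\eta$ by (4). Hence

$$\kappa\Phi_1\ge\tfrac12|w_1|^2+\eta c_1.\tag{8}$$

**(3) Change of Variables.** We have $w_1=w_0\sim\mathcal N(0,I)$. By (7) and (8),

$$-\log\bar q(\sigma w_m)=\tfrac12|w_1|^2+\sum_{k=1}^{m-1}\log\det(I+\eta C_k)\le\tfrac12|w_1|^2+\eta\sum_{k=1}^mc_k\le\kappa\Phi_m\le\kappa U_m.$$

This proves the inequality.

**Near-Optimality.** For $0<s\le R$, take

$$\pi_B=(1-\alpha)\mathcal N(0,s^2I)+\alpha\delta_0,\qquad\alpha=d^{-1}(1+s^2\rho_{m-1}^2)^{-d/2}.$$

By symmetry, $w_k\equiv0$ is a trajectory. Along it, the Gaussian component has posterior weight $1-O(1/d)$ for $k\le m-1$. Thus $C_k=(1-O(1/d))\frac{s^2\rho_k^2}{1+s^2\rho_k^2}I$. Since $\bar p(0)\ge\alpha$,

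$$\liminf_{d\to\infty}\frac{\log\bar q(0)}{\log\bar p(0)}\ge\frac{2\sum_{k=1}^{m-1}\log\Big(1+\frac{\eta s^2\rho_k^2}{1+s^2\rho_k^2}\Big)}{\log(1+s^2\rho_{m-1}^2)}.$$

As $s\to0$, the right side tends to

$$2\eta\sum_{i=0}^{m-2}\theta^{2i}=\kappa(1-\theta^{2m-2})=\kappa\Big(1-\frac{\eta\sigma^2}{2R^2}\Big).\qquad∎$$

### B.3 Proofs of Corollary 2 and Theorem 3

*Proof of Corollary 2.* Put $U=-\log\bar p\ge0$, so that $q\ge p\,e^{-(\kappa-1)U}$. The law $p$ is sub-Gaussian with constant $S=\sqrt{R^2+\sigma^2}$. If $g$ is the density of $\mathcal N(0,S^2I)$, then

$$U(a)=\log\frac{g(a)}{p(a)}+d\log\frac S\sigma+\frac{|a|^2}{2S^2}.$$

Suppose $p(A)>0$, and average over $p(\cdot\mid A)$. By Jensen's inequality, the first term contributes at most $\log(1/p(A))$. By (5) applied to $p$, the last contributes at most $d\log2+2\log(1/p(A))$. Since $2S\le3R$,

$$\mathbb E_p[U\mid A]\le H+3\log(1/p(A)).$$

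Another application of Jensen's inequality gives

$$\int_A\min(p,q)\ge p(A)\,e^{-(\kappa-1)\mathbb E_p[U\mid A]}\ge e^{-(\kappa-1)H}p(A)^{3\kappa-2}.$$

This proves the set bound and, with $A=\mathbb R^d$, the total variation bound. Finally, $\mathrm{KL}(p\|q)\le(\kappa-1)\mathbb E_pU\le(\kappa-1)H$. ∎

*Proof of Theorem 3.* Fix $u\in[0,1]$ and let $A=\{Q>u\}$. If $p(A)\le\delta/C^\star$, then $\pi^\star(A)\le\delta$. Otherwise Corollary 2 gives $Nq(A)\ge\log(1/\delta)$, so some candidate lies in $A$ with probability at least $1-\delta$. In both cases,

$$\Pr\big[\max_iQ(a_i)>u\big]\ge\pi^\star(Q>u)-\delta.$$

Integrating over $u$ proves the first claim.

Apply this claim to $(1-\gamma)Q^{\pi^\star}(x,\cdot)$. Ranking by $\hat Q$ loses at most $2\epsilon_Q$, so at every state

$$\mathbb E_{\pi^\star}Q^{\pi^\star}-\mathbb E_{\hat\pi}Q^{\pi^\star}\le\frac\delta{1-\gamma}+2\epsilon_Q.$$

The performance difference lemma (Kakade and Langford, 2002) states that $J(\pi^\star)-J(\hat\pi)$ is $(1-\gamma)^{-1}$ times the average of the left side under the discounted state distribution of $\hat\pi$. ∎

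### B.4 Proofs of Theorems 5 and 6

*Proof of Theorem 5.* In this proof, implicit constants depend only on $R$ and $\sigma$. Set

$$h=1/m,\qquad s(t)=\sqrt{(1-t)^2+\sigma^2t^2},\qquad\rho_k=t_k/s(t_k),\qquad w_k=z_k/s(t_k).$$

The levels $\rho_k$ increase from $0$ to $1/\sigma$. The interpolant has the law of $ta+s(t)\xi$ with $a\sim\pi_B$. Gaussian conditioning shows that its drift at step $k$ is $\mu_k+s'(t_k)e_k$. Thus

$$w_{k+1}=\rho_{k+1}\mu_k+\beta_ke_k,\qquad\beta_k:=\frac{s(t_k)+hs'(t_k)}{s(t_{k+1})}.$$

Since $s$ is smooth, positive and convex, $1-O(h^2)\le\beta_k\le1$. The Jacobian of this step is $\beta_kI+(\theta_k^{-1}-\beta_k)C_k$ for $k\ge1$, and $\beta_0I$ for $k=0$. For large $m$, each step is therefore a diffeomorphism with a $\beta_k^{-1}$-Lipschitz inverse.

*A priori bounds.* Using $\pi_B$ as a trial law in (6) gives $D_k\le\rho_k|w_k||\mu_k|+\rho_k^2R^2d/2$. Together with (5), this implies $D_k\le\rho_k^2R^2(2|w_k|^2+d)$. Hence, at any point $w_k$,

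$$|\mu_k|^2+c_k=O\big(\rho_k^2(|w_k|^2+d)\big).$$

In particular, each step moves the origin by $O(h\sqrt d)$. So $\beta_k|w_k|\le|w_{k+1}|+O(h\sqrt d)$. Writing $V=d+|w_m|^2$, we obtain

$$|w_k|^2+E_k=O(V),\qquad|\mu_k|^2+c_k=O(k^2h^2V).$$

The recursion now gives $|w_{k+1}-w_k|=O((k+1)h^2\sqrt V)$. It follows that $|e_k-e_0|=O(k^2h^2\sqrt V)$ and $|E_k-E_0|=O(k^2h^2V)$.

*Summation.* Here $w_k-\theta_kw_{k+1}=(1-\theta_k\beta_k)e_k$. Lemma 7 and convexity give

$$U_k-U_{k+1}\le(1-\theta_k)(E_k-E_{k+1})-\tfrac12(1-\theta_k^2)c_{k+1}+O(h^2V).$$

The log-Jacobian is nonpositive at $k=0$, and at most $(\theta_k^{-1}-1)c_k+O(h^2V)$ for $k\ge1$. Since $U_0=|w_0|^2/2$, change of variables and summation by parts yield

$$\begin{aligned}\log\frac{p}{q_{\rm unif}}(\sigma w_m)\le{}&\sum_{k=1}^{m-1}(\theta_{k-1}-\theta_k)(E_k-E_0)-(1-\theta_{m-1})(E_m-E_0)\\&+\sum_{k=1}^{m-1}\Big(\theta_k^{-1}-1-\tfrac12(1-\theta_{k-1}^2)\Big)c_k+O(hV).\end{aligned}$$

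We have $\theta_k=\frac k{k+1}\cdot\frac{s(t_{k+1})}{s(t_k)}$. Therefore each of $1-\theta_k$, $1-\theta_{k-1}$, $\theta_k^{-1}-1$ and $\frac12(1-\theta_{k-1}^2)$ equals

$$\frac1k-h\frac{s'(t_k)}{s(t_k)}+O(k^{-2}).$$

Every summand above is thus $O(h^2V)$, and the boundary term is $O(hV)$. This proves the pointwise bound. The remaining claims follow from (5) and Jensen's inequality, as in B.3. ∎

*Proof of Theorem 6.* Return to the notation of B.2. For $k\ge1$, the learned step is $T_k+\eta f_k$, where

$$f_k(w)=t_k\,(\hat v_{t_k}-v_{t_k})\big((1-t_k)w\big),\qquad|f_k|\le\epsilon\sqrt d,\qquad\|\nabla f_k\|_{\rm op}\le\epsilon.$$

This map is strongly monotone, hence a diffeomorphism. Its log-Jacobian is at most $\eta c_k+\eta\epsilon d$.

Since $\rho_1\le1$, the first step is also a diffeomorphism. Its log-Jacobian is at most $\epsilon d$, and $\frac12|w_0|^2\le\frac{1+\epsilon}2|w_1|^2+\epsilon d$. With $\Sigma=\frac12|w_1|^2+\eta\sum_{k=1}^mc_k$, it follows that

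$$-\log\bar q(\sigma w_m)\le(1+\epsilon)\Sigma+2\epsilon'd.$$

Now $w_k-\theta w_{k+1}=(1-\theta)(e_k-f_k)$, and $\frac12|e_k-f_k|^2\le E_k+\epsilon(E_k+d)$. Since $1-\theta=\eta\theta$ and $\theta E_k\le\Phi_k$, Lemma 7 gives

$$\kappa(\Phi_{k+1}+d)\ge(1-\eta\epsilon)\,\kappa(\Phi_k+d)+\eta c_{k+1}.$$

Iterating from (8), we get $\kappa(U_m+d)\ge(1-m\eta\epsilon)(\Sigma+\kappa d)$. Finally, $(1+\epsilon)/(1-m\eta\epsilon)\le1+2\epsilon'$. Therefore

$$-\log\bar q(\sigma w_m)\le\kappa(1+2\epsilon')U_m+4\kappa\epsilon'd.\qquad∎$$

### B.5 Proof of Theorem 4

**Proof Sketch.** We construct a block of dimension $n\asymp1/\eta$ on which the sampler makes a detectable error, and then take independent copies. The block is a Gaussian mixed with exponentially many random atoms.

1. Before the atoms become distinguishable, the sampler is accurate.
2. As a trajectory commits to an atom, its log-odds follow a scalar recursion.
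3. The other atoms barely affect this trajectory.
4. The recursion stretches some outputs too much, leaving them with too little probability.
5. Independent copies amplify the discrepancy.

**Construction.** Measure actions in units of $2\sigma$ and multiply each $\rho_k$ by $2\sigma$. This leaves the recursion for $w_k$ unchanged, and now $\rho_m=2$ and $\rho_1\le\sqrt\eta$. By (3) and $m\ge C_0\Lambda^2$, taking $C_0$ large makes $\eta$ as small as we wish and ensures $m\le\eta^{-2}$.

Fix a large absolute constant $B$ with $\log\log B\ge34$, and put

$$n=\lceil2B/\eta\rceil,\qquad K=\lceil2^{n/2}\rceil,\qquad\alpha=\log^{-3}n,\qquad\zeta=\frac{\log n}{\sqrt n}.$$

Asymptotic notation refers to $n\to\infty$ with $B$ fixed, uniformly in $k$. The letter $c$ denotes a positive constant. The *window* is $\mathcal W=\{k:|\log\rho_k|\le\zeta\}$. It contains $O(\sqrt n\log n)$ indices, and we call the first one $k_0$.

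Draw $b_1,\dots,b_K$ independently from $\mathcal N(0,I_n)$. The behavior policy on one block is

$$(1-\alpha)\,\mathcal N(0,I_n)+\frac\alpha K\sum_{l=1}^K\delta_{b_l}.$$

With probability $1-e^{-cn}$,

$$\max_l|b_l|\le3\sqrt n,\qquad\sup_{|u|=1}\frac1K\sum_le^{\langle u,b_l\rangle^2/64}\le2.\tag{9}$$

The first bound follows from Gaussian concentration and a union bound. For the second, expand the exponential and bound each empirical moment tensor in Frobenius norm. The expected supremum of the deviation from the mean is at most

$$K^{-1/2}\sum_{r\ge1}\frac{(\mathbb E|b_1|^{4r})^{1/2}}{64^rr!}\le K^{-1/2}\sum_{r\ge1}\frac{(2n)^r+(8r)^r}{64^rr!}\le K^{-1/2}(e^{n/32}+1).$$

The mean is below $1.02$, so Markov's inequality applies. Under (9), the block is sub-Gaussian with an absolute constant. It therefore satisfies Assumption 1 in the original units when $R\ge C_0\sigma$.

**Posterior Formulas.** Let $p_k$ be the density of $\rho_ka+\xi$, and let $q_k$ be the law of $w_k$ under the sampler. Let $g_k$ be the density of $\mathcal N(0,(1+\rho_k^2)I)$. At level $\rho=\rho_k$, put $\tau=\rho^2/(1+\rho^2)$ and

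$$L(w,b)=\frac n2\log(1+\rho^2)-\frac{|w-\rho b|^2}2+\frac{|w|^2}{2(1+\rho^2)},$$

$$\omega_l=\frac{\alpha\,e^{L(w,b_l)}}{(1-\alpha)K},\qquad\Delta_l=\rho b_l-\tau w=\nabla_w\log\omega_l.$$

Then

$$p_k=(1-\alpha)\,g_k\Big(1+\sum_l\omega_l\Big),\qquad T_k(w)=(1+\eta\tau)w+\eta\,\frac{\sum_l\omega_l\Delta_l}{1+\sum_l\omega_l}.\tag{10}$$

For fixed $w$, reweighting $b\sim\mathcal N(0,I)$ by $e^{L(w,b)}$ gives a probability law, which we call the *tilted law*. Under it, $\rho b-\tau w\sim\mathcal N(0,\tau I)$.

Under (9), we have $|\Delta_l|\le11\sqrt n$ on the ball $|w|\le5\sqrt n$. Each $\log\omega_l$ is therefore $11\sqrt n$-Lipschitz on that ball.

**(1) Before the Window.** We claim that, averaging over the atoms,

$$\mathbb E\,\mathrm{TV}(q_{k_0},g_{k_0})=O(n^{-1/2}).\tag{11}$$

Fix $1\le k<k_0$, and draw $w\sim g_k$ independently of the atoms. If $b$ is then drawn from the tilted law, $L(w,b)-\frac n2\log(1+\rho_k^2)$ is half the difference of two $\chi_n^2$ variables. Also $\log K-\frac n2\log(1+\rho_k^2)\ge n\zeta/4$. The event $L>\log K-\sqrt n$ therefore has probability at most $e^{-c\log^2n}$ under this joint law.

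Let $f(\Delta)$ be $1$, $\Delta$ or $\Delta\Delta^\top$. The average $K^{-1}\sum_le^{L(w,b_l)}f(\Delta_l)$ has conditional mean $1$, $0$ or $\tau I$, respectively. Split its terms according to whether $L\le\log K-\sqrt n$. Bound the first part by its variance and the second by Cauchy–Schwarz. The expected norm of the deviation is

$$O(n)\big(e^{-\sqrt n/2}+e^{-c\log^2n}\big).$$

These three averages determine $T_k(w)$ and $\nabla T_k(w)$. Hence, with probability $1-O(n^{-20})$, both are within $n^{-20}$ of their values for the linear map $T_k^{\rm lin}(w)=(1+\eta\tau)w$, and $|w|=O(\sqrt n)$.

For an orientation-preserving diffeomorphism $T$,

$$\mathrm{TV}(T_\#g_k,g_{k+1})=\mathbb E_{w\sim g_k}\Big(1-\frac{g_{k+1}(Tw)\det\nabla T(w)}{g_k(w)}\Big)_+.$$

Replacing $T_k^{\rm lin}$ by $T_k$ thus increases the expected distance by $O(n^{-5})$. The Gaussians $(T_k^{\rm lin})_\#g_k$ and $g_{k+1}$ have variance ratio $1+O(\eta^2\rho_k^2)$, so their distance is $O(\eta^2\rho_k^2\sqrt n)$.

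Finally, $q_1=\mathcal N(\rho_1\bar a,I)$ and $\mathbb E|\bar a|\le\sqrt{n/K}$, so $\mathbb E\,\mathrm{TV}(q_1,g_1)=O(\eta\sqrt n)$. Summing these errors, with $\sum_{k<k_0}\rho_k^2=O(1/\eta)$ and $m\le n^2$, proves (11).

**(2) A Trajectory That Ends Near One Atom.** Draw an independent $\xi\sim\mathcal N(0,I_n)$, and consider the endpoint $w_m=\rho_mb_1+\xi$. We compare three paths that end there:

- the straight path $\bar w_k=\rho_kb_1+\xi$;
- the Euler trajectory $u_k$ for the behavior policy with $b_2,\dots,b_K$ deleted and the remaining mass renormalized;
- the actual Euler trajectory $w_k$.

Because inverse Euler steps are 1-Lipschitz, any sequence $x_k$ with $x_m=w_m$ satisfies

$$|w_k-x_k|\le\sum_{r=k}^{m-1}|T_r(x_r)-x_{r+1}|.\tag{12}$$

The same holds for $u_k$ and its Euler maps

$$T_k^\circ(w)=(1+\eta\tau)w+\eta\,\psi(\log\omega_1)\,\Delta_1,\qquad\psi(\ell):=\frac{e^\ell}{1+e^\ell}.$$

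*The straight path.* Except with probability $e^{-c\log^2n}$,

$$\big||b_1|^2-n\big|,\quad\big||\xi|^2-n\big|,\quad|\langle b_1,\xi\rangle|\ \le\ \sqrt n\log n.\tag{13}$$

Let $\bar\ell_k=\log\omega_1(\bar w_k)$. Under (13), the derivative of this expression with respect to $\log\rho$ is $n\tau+O(\sqrt n\log n)$. Thus $\bar\ell_{k+1}-\bar\ell_k\ge B-o(1)$ for $k\ge k_0$.

Let $\mathcal E$ be the event that (13) holds and that some index $j$ with $|\log\rho_j|\le n^{-1/2}$ has $\bar\ell_j\in[B/3,2B/3]$. We claim that $\Pr(\mathcal E)\ge c$.

For each candidate $j$, factoring the difference of squares in $L$ shows that $\bar\ell_j$ is distributed as a constant in $[-\sqrt n,\sqrt n]$ plus $\sqrt\tau\langle X,X'\rangle$. Here $X,X'$ are independent standard Gaussian vectors. Conditioning on $X$ gives $\Pr(\bar\ell_j\in[B/3,2B/3])\ge cB/\sqrt n$. There are at least $\sqrt n/(3B)$ candidates, and their events are disjoint under (13). This proves the claim. From now on, fix $(b_1,\xi)\in\mathcal E$.

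*The one-atom trajectory.* Write $\ell_k=\log\omega_1(u_k)$, $\psi_k=\psi(\ell_k)$ and $y_k=B\psi_k$. We have

$$|T_k^\circ(\bar w_k)-\bar w_{k+1}|\le11\eta\sqrt n\,\big(1-\psi(\bar\ell_k)\big).$$

By (12), $|u_k-\bar w_k|\le22\eta\sqrt n\,e^{-B/3}$ for $k\ge j$. For large $B$, this changes $\log\omega_1$ by at most $1$. Hence

$$\ell_j\le2B/3+1,\qquad\ell_k\ge B/3-1+(k-j)\quad(k\ge j).\tag{14}$$

For $k\in\mathcal W$, (12) gives $u_k=b_1+\xi+O(\log n)$, where the error is in norm. So $\Delta_1=\frac12(b_1-\xi)+O(\log n)$ at $u_k$. By (13), up to errors $O(\sqrt n\log n)$,

$$|\Delta_1|^2=\frac n2,\qquad\langle\Delta_1,u_k\rangle=0,\qquad\langle\Delta_1,u_k-\rho_kb_1\rangle=-\frac n2.\tag{15}$$

Likewise,

$$\rho\,\partial_\rho L=n\tau+\langle u_k-\rho b_1,\rho b_1\rangle-\frac{\rho^2|u_k|^2}{(1+\rho^2)^2}=O(\sqrt n\log n).$$

Taylor expansion along one step has remainder $O(\eta^2n)$. It gives the scalar recursion

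$$\ell_{k+1}=\ell_k+B\psi(\ell_k)+O(\zeta)\qquad(k\in\mathcal W).\tag{16}$$

We record three consequences, using that $\ell+B\psi(\ell)$ is increasing and $B$ is large.

First, $\psi(-1)<1/3$ and $\psi(1)>2/3$, so (14) forces $\ell_{j-1}\in[-1,1]$. Then $\ell_{j-2}+y_{j-2}\in[-2,2]$. This forces $\ell_{j-2}\le-\frac12\log B$ and $y_{j-2}\ge\frac14\log B$. Therefore

$$B\psi_{j-1}(1-\psi_{j-1})\ge\frac B6,\qquad B\psi_{j-2}(1-\psi_{j-2})\ge\frac{\log B}8.\tag{17}$$

Second, let $i$ be the last index before $j$ with $y_i\le1$. Whenever $y_k>1$, we have $-\log B<\ell_k\le\ell_{k+1}-1/2$. So $i$ exists within the window, and $3\le j-i=O(1)$. Since $\ell_{i+1}\le\ell_i+2$ and $y_{i+1}>1$,

$$\psi_i\ge e^{-2}/B.\tag{18}$$

Third,

$$\sum_{k_0\le k<i}y_k^2\le4+o(1),\qquad\sum_{k_0\le k<j}y_k=O(\log^2n).\tag{19}$$

For the first bound, the terms with $y_k<n^{-0.4}$ contribute $o(1)$. Once $y_k\ge n^{-0.4}$, (16) gives $\ell_{k+1}\ge\ell_k+y_k/2$. The sequence then increases up to $y_i\le1$, with $y_{k+1}-y_k\ge y_k^2/4$, and the sum telescopes.

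For the second bound, sum (16) from the first index with $\ell_k\ge-\log n$, and use $\zeta|\mathcal W|=O(\log^2n)$. The earlier terms contribute $o(1)$.

**(3) The Other Atoms.** The path $u_k$ is independent of $b_2,\dots,b_K$. Evaluate the following at $u_k$:

$$\Omega_k=\sum_{l\ge2}\omega_l,\qquad Y_k=\sum_{l\ge2}\omega_l\Delta_l,\qquad M_k=\sum_{l\ge2}\min(\omega_l,1)\,\Delta_l\Delta_l^\top\,\mathbf 1\{|b_l|\le3\sqrt n\}.$$

The expectation of $\sum_{l\ge2}\omega_lf(b_l)$ equals $\alpha'$ times the tilted expectation of $f$, where $\alpha'=\frac{\alpha(K-1)}{(1-\alpha)K}\le2\alpha$. In particular, $\mathbb E\,\Omega_k\le2\alpha$.

For $k\in\mathcal W$, the tilted law of $\log\omega$ has density $O(n^{-1/2})$. Indeed, by rotational invariance, $\log\omega$ has an independent summand distributed as $-\frac\tau2\chi^2_{n-1}$.

For these $k$, split $Y_k$ by the size of the weights:

- The terms with $\omega_l\le n^{-2}$ have a sum with mean of norm at most $2\alpha$ and total variance at most $2\alpha/n$.
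- The terms with $n^{-2}<\omega_l\le n^2$ and $|b_l|\le3\sqrt n$ have expected total norm $O(\alpha\log n)$, by the density bound.
- With probability $1-o(1)$, there are no other terms anywhere in the window.

Separating diagonal and off-diagonal terms, and using the density bound again, also gives

$$\mathbb E\|M_k\|_F^2\le O(\alpha n^2)\,\mathbb E_{\rm tilt}\,e^{-|\log\omega|}+4\alpha^2n=O(\alpha n^{3/2}).$$

By (10),

$$T_k(u_k)-u_{k+1}=\eta\,\frac{Y_k-\psi_k\Omega_k\Delta_1}{1+e^{\ell_k}+\Omega_k}.$$

For $k_0\le k<j$, its norm is at most $\eta|Y_k|+O(n^{-1/2})\,y_k\Omega_k$. For $k\ge j$, it is $O(n^{-1/2})\,\Omega_ke^{-\ell_k}$ under (9). By (14) and (19), the expected sum of these bounds, outside the exceptional event, is $O(\alpha n^{-1/2}\log^2n)=o(n^{-1/2})$.

Markov's inequality and (12) now show that, with probability $1-o(1)$, both (9) and the following hold:

$$\begin{gathered}\max_{k\ge k_0}|w_k-u_k|=o(n^{-1/2}),\qquad\eta^2\sum_{k\in\mathcal W}\|M_k\|_F^2=o(1),\\ \max_{i\le k\le j}\Omega_k=o(1),\qquad\sum_{k\ge j}\Omega_ke^{-\ell_k}=o(1).\end{gathered}\tag{20}$$

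In particular, every weight $\omega_l$ at $w_k$ is $1+o(1)$ times its value at $u_k$.

**(4) The Density Deficit.** Along the actual trajectory, define

$$r_k=U_k-U_{k+1}+\log\det(I+\eta C_k),\qquad\mathcal R(w_m)=\sum_{k=k_0}^{m-1}r_k.$$

We show that (20) implies $\mathcal R(w_m)\ge2$.

Using $\nu_k$ as a trial law in (6) at the next step gives $U_{k+1}\le U_k+(\eta+\eta^2/2)c_k$. Since $\log(1+x)\ge x-x^2/2$ for $x\ge0$,

$$r_k\ge-\tfrac12\eta^2\big(c_k+\|C_k\|_F^2\big).\tag{21}$$

*Early steps, $k_0\le k<i$.* A covariance is bounded by the second moment about any point. Taking the point $\tau u_k$ gives $c_k=O(n)$ and

$$C_k\preceq2\big(I+\psi_k\Delta_1\Delta_1^\top+M_k\big).$$

By (15),

$$\tfrac12\eta^2\|C_k\|_F^2\le6\big(\eta^2n+(1+o(1))y_k^2+\eta^2\|M_k\|_F^2\big).$$

By (19)–(21), these steps contribute at least $-25$ to $\mathcal R$.

*Late steps, $k\ge j$.* Taking the second moment about $\rho_kb_1$ gives $c_k\le500\,n(1+\Omega_k)e^{-\ell_k}$. By (14) and (20), $\sum_{k\ge j}\eta c_k\le1$ for large $B$. Since $\|C_k\|_F\le c_k$, these steps contribute at least $-1$.

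*Crossing steps, $i\le k<j$.* Bayes' rule gives

$$U_k=\tfrac12|w_k-\rho_kb_1|^2+\log\nu_k(\{b_1\})-\log(\alpha/K).$$

For $i\le k\le j$, (20) gives $\nu_k(\{b_1\})=(1+o(1))\psi_k$, and replacing $w_k$ by $u_k$ changes the first term by $o(1)$. Moreover,

$$u_{k+1}-\rho_{k+1}b_1=u_k-\rho_kb_1-\eta(1-\psi_k)\Delta_1.$$

So (15) yields

$$U_k-U_{k+1}=-B(1-\psi_k)+\log(\psi_k/\psi_{k+1})+o(1).$$

The other atoms have total posterior weight $o(1)$. Hence $C_k$ is within $o(n)$, in trace norm, of

$$(1-\psi_k)\tau I+\psi_k(1-\psi_k)\Delta_1\Delta_1^\top.$$

On positive semidefinite matrices, $\log\det(I+\eta\,\cdot)$ is $\eta$-Lipschitz in trace norm. Therefore

$$\log\det(I+\eta C_k)=B(1-\psi_k)+\log\big(1+B\psi_k(1-\psi_k)\big)+o(1).$$

The terms $B(1-\psi_k)$ cancel. There are $O(1)$ crossing steps, so (17) and (18) give

$$\sum_{k=i}^{j-1}r_k=\log\frac{\psi_i}{\psi_j}+\sum_{k=i}^{j-1}\log\big(1+B\psi_k(1-\psi_k)\big)+o(1)\ge\log\log B-6.$$

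Adding the three ranges, $\mathcal R(w_m)\ge\log\log B-32\ge2$.

**(5) Amplification.** Let $A=\{w:\mathcal R(w)\ge2\}$. This set depends symmetrically on the atoms, and a draw from $p_m$ comes from an atom with probability $\alpha$. Steps (2)–(4) thus give $\mathbb E\,p_m(A)\ge c\alpha$.

It follows that $p_m(A)\ge c\alpha/2$ with probability at least $c\alpha/2$. By (11), $\mathrm{TV}(q_{k_0},g_{k_0})>n^{-1/4}$ has probability $O(n^{-1/4})=o(\alpha)$. We can therefore fix atoms for which (9) holds, $p_m(A)\ge c\alpha/2$, and $\mathrm{TV}(q_{k_0},g_{k_0})\le n^{-1/4}$.

Let $A_0$ be the preimage of $A$ at step $k_0$. Change of variables gives

$$p_{k_0}(A_0)=\int_Ap_m\,e^{-\mathcal R}\le e^{-2}p_m(A).$$

By (10), $g_{k_0}\le p_{k_0}/(1-\alpha)$. Hence

$$q_m(A)=q_{k_0}(A_0)\le\frac{e^{-2}p_m(A)}{1-\alpha}+n^{-1/4}\le\frac{p_m(A)}4.$$

Consequently,

$$\int\sqrt{p_mq_m}\le1-\tfrac12\Big(\sqrt{p_m(A)}-\sqrt{q_m(A)}\Big)^2\le1-\frac{c\alpha}{16}.$$

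Take $\lfloor d/n\rfloor$ independent blocks and set any remaining action coordinates to zero. The product satisfies Assumption 1, and the Euler sampler acts on each block separately. By (3), $n=O(m/\Lambda)$, so $d\ge n$ when $C_0$ is large. For the full laws,

$$\int\sqrt{pq}\le\exp\big(-c\alpha\lfloor d/n\rfloor/16\big)\le e^{-\Gamma}.$$

Finally, let $Q=\mathbf 1\{p>q\}$. Then

$$\mathbb E_qQ+\mathbb E_p(1-Q)=\int\min(p,q)\le e^{-\Gamma}.$$

This proves the bounds on $\mathbb E_pQ$ and on total variation. A union bound over the $N$ candidates proves the best-of-$N$ bound. Jensen's inequality gives $\mathrm{KL}(p\|q)\ge-2\log\int\sqrt{pq}\ge2\Gamma$. ∎
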